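# Polynomial-Time Computation and Hardness of MLEs for Multivariate Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of maximizing the log-likelihood of a $K$-dimensional Hawkes process with up to order $K^2$ unknown decay parameters. Each kernel is a mixture of a fixed number of exponential, power-law or Rayleigh functions. We give a polynomial-time algorithm that returns an estimate together with an upper bound on the global maximum. Suppose that the data come from a uniformly subcritical member of the model, started from an empty history, and that the observation time $T$ exceeds a fixed power of $K$. Then, with any prescribed probability below one, the estimate is within $O(K^2)$ of the bound, however large $T$ is. If all decays are also identified, a local refinement reaches the global maximum to any precision. The order $K^2$ cannot be improved in general unless $\mathrm{NP}=\mathrm{RP}$. For exponential kernels with one decay per source, accuracy $cK^2$ is intractable even on data drawn from the model, for every sufficiently large polynomial $T$. On arbitrary data, with one decay per edge, even accuracy $cT$ is NP-hard.

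## 1. Introduction

**MHPs.** A multivariate Hawkes process (MHP) describes $K$ streams of events that excite one another (Hawkes 1971). Its parameters are baseline rates, interaction weights, and decays that govern how quickly the interactions fade. The log-likelihood is concave in the baselines and weights but not in the decays, and multiple local maxima occur in practice (Filimonov and Sornette 2015).

Guo, Hu, Xu and Zhang (2018) proved two results on the regularized maximum likelihood estimator (MLE). Any estimate whose objective value is within $o(T)$ of the global maximum is consistent, and an accelerated alternating algorithm converges to the set of stationary points. These results do not meet, because a stationary point need not be nearly maximal. This leaves open the question behind their work: does any efficient algorithm guarantee optimality in high dimension? Grid search is efficient only when there are few decays.

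**Certified computation.** We replace each parametric kernel by an arbitrary mixture, solve the resulting concave program, and round its solution by matching moments. The value of the program bounds the global maximum on every data set.

Suppose that the data come from a uniformly subcritical member of the model and that $T$ exceeds a fixed power of $K$. We show that the rounded solution is then within $O(K^2)$ of this bound, with no logarithmic factor and no identifiability condition (Theorem 1). When the decays are identified, the MLE itself can be computed in polynomial time (Theorem 2).

**Hardness.** One might expect a long sample from the model to make exact maximization easy in all cases. We show that it does not. For exponential kernels with one decay per source, no polynomial-time algorithm achieves accuracy $cK^2$ on data from the model unless $\mathrm{NP}=\mathrm{RP}$, whichever large power of $K$ is taken for $T$ (Theorem 3). For this model the best accuracy attainable in polynomial time is therefore of order exactly $K^2$, the number of parameters.

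The difficulty comes from sources that influence nothing. The likelihood uses their decays to fit noise, and the amount it can fit encodes a maximum cut problem. Without a model for the data, and with one decay per edge, even the accuracy $o(T)$ is out of reach (Theorem 4).

**Related works.** The asymptotic theory of the MLE concerns the global maximizer (Ogata 1978, Clinet and Yoshida 2017). Convex methods for MHPs fix the decays or a dictionary of kernels in advance (Lemonnier and Vayatis 2014, Hansen et al. 2015, Bacry et al. 2020). Recent work speeds up likelihood evaluation (Raza and Smith 2026) or recovers the network by other estimators (Mossel and Sridhar 2026, Linkerhägner et al. 2026). We know of no earlier polynomial-time guarantee for the global maximum with a growing number of decays.

Several ideas come from mixture models. The relaxation is that of Kiefer and Wolfowitz (1956) and Lindsay (1983). Its likelihood ratio at a finite mixture was studied by Azaïs et al. (2009). The interpolation argument in Lemma 1 follows Wu and Yang (2020). Algorithms that certify their output on typical inputs are discussed by Bandeira (2016).

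Hardness of likelihood maximization is known for worst-case samples in Gaussian mixtures (Tosh and Dasgupta 2018). It is also known for large-sample learning of Bayesian networks from a distribution with hidden variables (Chickering et al. 2004). In Theorem 3 the sample comes from the fitted model and no variable is hidden. The proof combines parameters that are unidentified under the null (Davies 1977) with the statistical dimension of a cone (Amelunxen et al. 2014).

## 2. Problem settings

**MHPs and intensity processes.** The process $N=(N_1,\dots,N_K)$ starts from an empty history and has intensity

$$
\lambda_i(t;\theta)=\mu_i+\sum_{j=1}^K\int_{[0,t)}g_{ij}(t-u)\,N_j(du),\qquad g_{ij}(t)=\sum_{m=1}^M\alpha_{ij}^m\,\phi(t;\beta_{ij}^m).
$$

The number $M$ is fixed, and the decays lie in an interval $B=[\underline\beta,\overline\beta]$ with $\underline\beta<\overline\beta$. The $K^2$ edges $(i,j)$ are partitioned into known *groups*, and the edges of a group share their $M$ decays. The set $\Theta$ consists of all $\theta=(\mu,\alpha,\beta)$ with $\mu\ge0$, $\alpha\ge0$ and decays in $B$ that respect the partition.

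A single group gives the model of Guo et al. (2018) with base kernels from one family. The decays are *source-specific* if $\beta_{ij}^m$ depends on the edge only through $j$, and *edge-specific* if every edge is its own group.

**Corresponding MLEs.** Let $n$ be the number of events in $[0,T]$. The log-likelihood and its supremum are

$$
L_T(\theta)=\sum_{i=1}^K\ell_i(\theta),\qquad \ell_i=\int_0^T\log\lambda_i\,dN_i-\int_0^T\lambda_i\,dt,\qquad L_T^{\max}=\sup_\Theta L_T .
$$

When the data come from a parameter $\theta^\star$, we write $\lambda_i^\star=\lambda_i(\cdot;\theta^\star)$ and $d\tilde N_i=dN_i-\lambda_i^\star dt$.

**Model of computation.** Our running times count arithmetic operations and evaluations of elementary functions, of $\phi$, of its time integral, and of their derivatives in $\beta$. The hardness results concern Turing machines, which may read polynomially many digits of each time stamp. Algorithm 1 needs its coefficients only to inverse-polynomial relative accuracy, so for the exponential kernel Theorem 1(ii) carries over to these machines.

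## 3. Certified computation of MLEs

The algorithm and the assumptions in the following theorems are specified below. The constants $c,C,q$ are positive and may change from line to line. They depend only on $\phi$, $B$, $M$ and the bounds in Assumption 2.

**Theorem 1 (Certified near-optimality).** *Under Assumption 1, Algorithm 1 runs in time polynomial in $K$, $n$ and $T$, and returns $\hat\theta\in\Theta$ and a number $U$.*

*(i) On every data set, $L_T(\hat\theta)\le L_T^{\max}\le U$.*

*(ii) Suppose that Assumption 2 also holds, $p\in(0,1/2]$ and $T\ge(K/p)^q$. With probability at least $1-p$,*

$$
U-L_T(\hat\theta)\le \frac{CK^2}{p},\qquad \sum_{i,j}\|\hat g_{ij}-g_{ij}^\star\|_{L^2}^2\le\frac{CK^2}{pT}.
$$

**Theorem 2 (Exact computation).** *Suppose that Assumptions 1–3 hold, $p\in(0,1/2]$ and $T\ge(K/(p\kappa))^q$. With probability at least $1-p$, the function $L_T$ is concave on the box*

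$$
\mathcal N=\{\theta\in\Theta:\|\theta-\hat\theta\|_\infty\le T^{-1/5}\},
$$

*and $\mathcal N$ contains a global maximizer. On this event a point with $L_T\ge L_T^{\max}-\epsilon$ can be computed in time polynomial in $K$, $n$, $T$ and $\log(1/\epsilon)$.*

### 3.1 The algorithm

Put $X_j(t;\beta)=\int_{[0,t)}\phi(t-u;\beta)N_j(du)$. A *relaxed point* $(\mu,\nu)$ consists of $\mu\ge0$ and finite nonnegative measures $\nu_{ij}$ on $B$. Its intensity is

$$
\lambda_i(t)=\mu_i+\sum_j\int_BX_j(t;\beta)\,\nu_{ij}(d\beta).
$$

The log-likelihood is concave in $(\mu,\nu)$. Every $\theta\in\Theta$ is a relaxed point, with $\nu_{ij}=\sum_m\alpha_{ij}^m\delta_{\beta_{ij}^m}$. For a signed measure $\sigma$ on $B$, define the moment seminorm

$$
\|\sigma\|^2=\sum_{k=0}^{2M}\Big(\int\beta^k\,d\sigma\Big)^2 .
$$

**Algorithm 1 (Relax, round, refit).**

1. Divide $B$ into $\lceil n+T\rceil$ equal intervals. Maximize $L_T$, to within $1$, over the relaxed points supported on this grid. Call the result $(\mu',\nu')$.
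2. Let $\varrho\ge1$ be the largest ratio between the values of $\int_0^TX_j(t;\beta)dt$ at adjacent grid points, over the types $j$ for which this integral is positive. Set $U=L_T(\mu',\nu')+1+n\log\varrho$.
3. For each group, choose grid points $\hat\beta^1,\dots,\hat\beta^M$ that minimize
$$
\sum_{(i,j)\text{ in the group}}\ \min_{\alpha\in\mathbb R_+^M}\Big\|\nu'_{ij}-\sum_m\alpha^m\delta_{\hat\beta^m}\Big\|^2 .
$$
4. With these decays fixed, maximize $L_T$ over $(\mu,\alpha)$ to within $1$. Return the result $\hat\theta$ and $U$.

In Steps 1 and 4 an optimal intensity integrates to the number of events of its type. These steps therefore maximize sums of logarithms of linear forms over simplices, which takes polynomial time by the ellipsoid method. Step 3 solves polynomially many nonnegative least-squares problems of fixed size.

### 3.2 Preliminaries

We use the branching representation of Hawkes and Oakes (1974). Immigrants of type $k$ arrive at rate $\mu_k^\star$ and start independent clusters, in which an event of type $j$ has children of type $i$ at rate $g_{ij}^\star$. The clusters of all immigrants on $\mathbb R$ form the stationary process $N^\circ$, and those of the immigrants after time $0$ form $N$. A superscript $\circ$ marks quantities computed from $N^\circ$ and its whole past.

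**Proposition 1** (Poincaré inequality; Last and Penrose 2017, Theorem 18.7). *Let $F$ be a square-integrable functional of a Poisson process with intensity $\Pi$, and let $D_xF$ be its change when the point $x$ is added. Then $\operatorname{Var}F\le\int\mathbb E(D_xF)^2\,\Pi(dx)$.*

**Proposition 2** (Rosenthal's inequality; Wood 1999). *For $r\ge2$ and predictable $H_k$,*

$$
\mathbb E\Big|\sum_k\int H_k\,d\tilde N_k\Big|^r\le C_r\,\mathbb E\Big(\sum_k\int H_k^2\lambda_k^\star dt\Big)^{r/2}+C_r\,\mathbb E\sum_k\int|H_k|^r\lambda_k^\star dt ,
$$

*where $C_r$ depends only on $r$. The same holds for $N^\circ$.*

### 3.3 General assumptions and key lemmas

**Assumption 1 (Kernel).** $\phi(t;\beta)=\phi_0(t)e^{-\beta\tau(t)}$, where $\phi_0$ is continuous and positive on $(0,\infty)$, and $\tau$ is $C^1$ and strictly increasing with $\tau(0)=0$. The envelope $G=\phi_0(1+\tau)^{2M+1}e^{-\underline\beta\tau}$ is bounded, and $\int_0^\infty(1+t^\gamma)G(t)dt<\infty$ for some $\gamma\in(0,1]$.

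This covers $e^{-\beta t}$ and $te^{-\beta t^2}$ when $\underline\beta>0$, and $(1+t/t_0)^{-\beta}$ when $\underline\beta>1$.

**Assumption 2 (Stability).** The data come from some $\theta^\star\in\Theta$ with $0<\underline\mu\le\mu_i^\star\le\overline\mu$. All row sums and column sums of the matrix $(\int g_{ij}^\star)$ are at most $\rho\in(0,1)$.

**Assumption 3 (Identified decays).** For some $\kappa\in(0,1]$, the true decays of each group are at least $\kappa$ apart, and each of them has weight at least $\kappa$ on some edge of the group.

Only Theorem 2 uses Assumption 3. The lemmas below are proved in Appendix A, under Assumptions 1 and 2.

Call $\sigma$ *admissible* if it is a nonnegative measure minus a nonnegative measure with at most $M$ support points. Write $g_\sigma=\int\phi(\cdot;\beta)\sigma(d\beta)$. The first lemma explains why the relaxation overfits no more than a parametric model does: on admissible measures, finitely many moments control every smooth functional.

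**Lemma 1.** *If $\sigma$ is admissible, then*

*(a) $|\int F\,d\sigma|\le C\|\sigma\|\,\|F\|_{C^{2M}(B)}$ for every $F\in C^{2M}(B)$;*

*(b) $|g_\sigma|\le C\|\sigma\|G$ and $\|g_\sigma\|_{L^2}\ge c\|\sigma\|$.*

Let $\bar x_j(\beta)=\mathbb EX_j^\circ(0;\beta)$, $X_j^c=X_j-\bar x_j$ and $X_0^c\equiv1$. A *direction* is $\Delta=(\sigma_0,\sigma_1,\dots,\sigma_K)$, with $\sigma_0\in\mathbb R$ and the other entries admissible. Set

$$
Y_\Delta=\sigma_0+\sum_{j\ge1}\int X_j^c\,d\sigma_j,\qquad\|\Delta\|^2=\sigma_0^2+\sum_{j\ge1}\|\sigma_j\|^2 .
$$

A relaxed point has $\lambda_i-\lambda_i^\star=Y_{\Delta_i}$, where the entries of $\Delta_i$ are

$$
\sigma_{ij}=\nu_{ij}-\nu_{ij}^\star,\qquad \sigma_{i0}=\mu_i-\mu_i^\star+\sum_j\int\bar x_j\,d\sigma_{ij}.\tag{1}
$$

Define the score and the population and empirical information by

$$
Z_i(\Delta)=\frac1{\sqrt T}\int_0^T\frac{Y_\Delta}{\lambda_i^\star}d\tilde N_i,\qquad
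\Gamma_i(\Delta)=\mathbb E\frac{Y_\Delta^\circ(0)^2}{\lambda_i^\circ(0)},\qquad
\hat\Gamma_i(\Delta)=\frac1T\int_0^T\Big(\frac{Y_\Delta}{\lambda_i^\star}\Big)^2dN_i .
$$

**Lemma 2.** *For every direction, $c\|\Delta\|^2\le\Gamma_i(\Delta)\le C\|\Delta\|^2$.*

For $0\le j,k\le K$, put

$$
Z_{ij}(\beta)=\frac1{\sqrt T}\int_0^T\frac{X_j^c(t;\beta)}{\lambda_i^\star(t)}\tilde N_i(dt),\qquad
\Psi_{ijk}(t;\beta,\beta')=\frac{X_j^c(t;\beta)X_k^c(t;\beta')}{\lambda_i^\star(t)} .
$$

Let $\xi_{ij}=\|Z_{ij}\|_{C^{2M}(B)}$ and $\Xi_i^2=\sum_{j=0}^K\xi_{ij}^2$. Let $S_j(t)=\int_{[0,t)}G(t-u)N_j(du)$, which bounds $X_j$ and its first $2M+1$ derivatives in $\beta$.

**Lemma 3.** *We have $\mathbb E\xi_{ij}^4\le C$. If $T\ge(K/p)^q$, then with probability at least $1-p$ the following hold.*

*(a) $\sum_i\Xi_i^2\le CK^2/p$ and $n\le CKT/p$.*

*(b) $S_j(t)\le T^{1/50}$ for every $j$ and every event time $t\le T$.*

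*(c) Both $T^{-1}\int_0^T\Psi_{ijk}\,dt$ and $T^{-1}\int_0^T(\Psi_{ijk}/\lambda_i^\star)\,dN_i$ are within $T^{-\gamma/8}$ of $\mathbb E\Psi_{ijk}^\circ(0)$. This holds uniformly in $i,j,k,\beta,\beta'$, and also for the derivatives of order at most $2M$ in each of $\beta$ and $\beta'$.*

On this event, Lemma 1(a) gives, for all directions and $q$ large,

$$
|Z_i(\Delta)|\le C\,\Xi_i\|\Delta\|,\qquad|\hat\Gamma_i(\Delta)-\Gamma_i(\Delta)|\le T^{-\gamma/10}\|\Delta\|^2 .\tag{2}
$$

Write $\Phi_i(\Delta)=\sqrt T\,Z_i(\Delta)-\frac T2\Gamma_i(\Delta)$.

**Lemma 4 (Main lemma).** *On the event of Lemma 3, every relaxed point satisfies:*

*(a) $|\ell_i-\ell_i(\theta^\star)-\Phi_i(\Delta_i)|\le CT^{1-\gamma/10}\|\Delta_i\|^2$ whenever $\|\Delta_i\|\le T^{-2/5}$;*

*(b) $\ell_i-\ell_i(\theta^\star)\le C\,\Xi_i^2-cT\min\{\|\Delta_i\|^2,T^{-4/5}\}$.*

Summing (b) over $i$ shows that, for any fixed $A$ and $q$ large enough,

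$$
L_T(\mu,\nu)\ge L_T(\theta^\star)-\frac{AK^2}p\quad\Longrightarrow\quad\sum_i\|\Delta_i\|^2\le\frac{C(1+A)K^2}{pT}.\tag{3}
$$

### 3.4 Proof of Theorem 1

**Step 1: The certificate.** Take any relaxed point. Move each mass of $\nu$ down to the nearest grid point, and divide $(\mu,\nu)$ by $\varrho$. Since $\phi$ is nonincreasing in $\beta$, the intensity at each event falls by at most the factor $\varrho$, and the integrated intensity does not rise. Thus $U$ bounds $L_T$ at every relaxed point, which proves (i).

The quantity $-\partial_\beta\log\int_0^x\phi(t;\beta)dt$ is the mean of $\tau$ under the density proportional to $\phi$ on $[0,x]$. It increases with $x$, so it is at most $C$. Hence $n\log\varrho\le C$, and $L_T(\mu',\nu')\ge U-C$.

**Step 2: The relaxed solution.** Work on the event of Lemma 3. Lemma 4(b) gives $U\le L_T(\theta^\star)+CK^2/p$. Also $L_T(\mu',\nu')\ge L_T(\theta^\star)-C$, so (3) gives

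$$
\sum_{i,j}\|\nu'_{ij}-\nu_{ij}^\star\|^2\le\frac{CK^2}{pT}.\tag{4}
$$

**Step 3: Rounding.** Let $\tilde\nu_{ij}$ be the atomic measures that attain the minimum in Step 3 of the algorithm. One competitor there is $\nu^\star$ with its decays moved to the grid, which changes each $\nu_{ij}^\star$ by at most $C/T$ in seminorm. By the triangle inequality, (4) also holds for $\tilde\nu$.

Choose $\tilde\mu_i$ so that $\sigma_{i0}=0$ in (1). Then $|\tilde\mu_i-\mu_i^\star|\le C\sqrt K\|\Delta_i\|<\underline\mu$, so $(\tilde\mu,\tilde\nu)$ is feasible in Step 4 of the algorithm. By Lemmas 2 and 4(a) and by (2),

$$
L_T(\tilde\mu,\tilde\nu)\ge L_T(\theta^\star)-C\sum_i\big(\Xi_i^2+T\|\Delta_i\|^2\big)\ge L_T(\theta^\star)-\frac{CK^2}p .
$$

Since $L_T(\hat\theta)\ge L_T(\tilde\mu,\tilde\nu)-1$, Step 2 gives the first bound in (ii). The second follows from (3) and Lemma 1(b). ∎

### 3.5 Proof of Theorem 2

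Work on the event of Lemma 3. Let $P$ denote a factor bounded by a fixed power of $K/(p\kappa)$.

**Step 1: Localization.** Let $\theta\in\Theta$ satisfy $L_T(\theta)\ge L_T(\hat\theta)$. By the preceding proof and (3), every $\|\Delta_i\|$ is at most $PT^{-1/2}$.

Fix a group with true decays $b_1,\dots,b_M$, an index $m$, and an edge on which $b_m$ has weight at least $\kappa$. Let $\nu$ be the measure of $\theta$ on this edge, and let $F(\beta)=\prod_{l\ne m}(\beta-b_l)^2$. Comparing moments with the truth gives

$$
\int F\,d\nu\ge\tfrac12\kappa^{2M-1},\qquad\int F(\beta)(\beta-b_m)^2\,d\nu\le PT^{-1/2}.
$$

So some decay of $\theta$ in this group lies within $PT^{-1/4}$ of $b_m$. These decays are distinct for distinct $m$, and therefore exhaust the $M$ decays of the group.

Integrating the Lagrange polynomials at these nodes recovers all weights to within $PT^{-1/4}$, and (1) then recovers the baselines. Thus $\|\theta-\theta^\star\|_\infty\le PT^{-1/4}$ after relabeling within groups.

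Relabeling leaves $L_T$ unchanged, and the same bound applies to $\hat\theta$. We may label $\theta^\star$ to match $\hat\theta$. The supremum of $L_T$ over $\Theta$ then equals its maximum over $\mathcal N$.

**Step 2: Concavity.** Consider a segment in $\mathcal N$ with velocity $h$, and use dots for derivatives along it. Then

$$
-\ddot L_T=\sum_i\int_0^T\Big(\frac{\dot\lambda_i}{\lambda_i}\Big)^2dN_i-\sum_i\Big(\int_0^T\frac{\ddot\lambda_i}{\lambda_i}dN_i-\int_0^T\ddot\lambda_i\,dt\Big).\tag{5}
$$

At event times, Lemma 3(b) gives $|\lambda_i/\lambda_i^\star-1|\le PT^{-9/50}$ and $|\ddot\lambda_i|\le PT^{1/50}\|h\|^2$.

The function $\dot\lambda_i$ is a limit of functions $Y_\Delta$, because difference quotients of $M$-atomic measures are admissible. Let $\dot\Delta_i$ be the limiting direction. By Lemma 2 and (2), the first sum in (5) is at least $cT\sum_i\|\dot\Delta_i\|^2$.

On each edge, the limiting measure acts on a polynomial $F$ as $\sum_m(\dot\alpha^mF(\beta^m)+\alpha^m\dot\beta^mF'(\beta^m))$. Hermite polynomials of degree at most $2M-1$ isolate each $\dot\alpha^m$ and each $\alpha^m\dot\beta^m$. By Assumption 3 and (1), $\sum_i\|\dot\Delta_i\|^2\ge\|h\|^2/P$.

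In the second sum of (5), replacing $\lambda_i$ by $\lambda_i^\star$ costs at most $PT^{21/25}\|h\|^2$. What remains is $\sum_i\int(\ddot\lambda_i/\lambda_i^\star)d\tilde N_i$, whose absolute value is at most $P\sqrt T\|h\|^2$ by Lemma 3(a). For large $q$ the first sum dominates, so $L_T$ is concave on $\mathcal N$.

The gradient of $L_T$ on $\mathcal N$ is polynomially bounded, and the ellipsoid method gives the stated running time. ∎

## 4. Hardness of computing MLEs

Throughout this section $M=1$, $\phi(t;\beta)=e^{-\beta t}$ and $B=[1/4,4]$. All $K^2$ weights are free, as before.

**Theorem 3 (Hardness on data from the model).** *Let the decays be source-specific. There are absolute constants $c_0,q_0>0$ with the following property. Fix an integer $q\ge q_0$ and put $T=K^q$. Suppose that a randomized polynomial-time algorithm, for every $K$ and every $\theta^\star$ satisfying Assumption 2 with $\underline\mu=\overline\mu=1$ and $\rho=1/2$, maps a sample on $[0,T]$ to some $\theta\in\Theta$ such that*

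$$
\mathbb P\big(L_T(\theta)\ge L_T^{\max}-c_0K^2\big)\ge1/2 .
$$

*Then $\mathrm{NP}=\mathrm{RP}$.*

**Theorem 4 (Hardness on arbitrary data).** *Let the decays be edge-specific. There is an absolute constant $c_1>0$ such that, for every fixed $q$, it is NP-hard to find $\theta\in\Theta$ with $L_T(\theta)\ge L_T^{\max}-c_1T$, even on data sets with $K^q\le T$ and $n\le T$.*

Both proofs use the following consequence of APX-hardness.

**Proposition 3** (Alimonti and Kann 2000). *There is $\eta_0>0$ such that, on cubic graphs with $v$ vertices, it is NP-hard to find a cut within $\eta_0v$ of the maximum, or a vertex cover within $\eta_0v$ of the minimum. A randomized polynomial-time algorithm that does either with constant probability implies $\mathrm{NP}=\mathrm{RP}$.*

### 4.1 The network and key lemmas

Let $(V,E)$ be a cubic graph with $v$ vertices. Fix a small rational $a>0$ and a large integer $\Lambda$, and put $b=1+5a/4$. The network has one node for each element of $\mathcal A=V\cup E$, and a set $I$ of $\Lambda v$ further nodes.

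All baselines equal $1$. Each node $e\in E$ excites the two endpoints of $e$ through the kernel $ae^{-bt}$. There are no other interactions. Assumption 2 holds with $\rho=1/2$, and the decays of the sources in $V$ are unidentified. Constants $C$ in this section do not depend on $a$ or $\Lambda$.

For $\beta\in B^{\mathcal A}$, let $R(\beta)$ be the correlation matrix of the variables $X_j^\circ(0;\beta_j)$, $j\in\mathcal A$. Each row has boundedly many nonzero off-diagonal entries, which are smooth in $\beta$ and of size $O(a)$. Define

$$
Q(z,R)=\max_{x\ge0}\,(2x^\top z-x^\top Rx),\qquad D(R)=\mathbb E\,Q(R^{1/2}\zeta,R),\quad\zeta\sim\mathcal N(0,\mathrm{Id}).
$$

The number $D(R)$ is the statistical dimension of the cone generated by vectors with Gram matrix $R$. The next two lemmas are proved in Appendix B.

**Lemma 5.** *Let $R_0,R_1$ be symmetric matrices with unit diagonal, whose off-diagonal absolute row sums are at most $r\le1/4$. With $H=R_1-R_0$,*

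$$
\Big|D(R_1)-D(R_0)+\frac1\pi\sum_{j<k}H_{jk}\Big|\le Cr\sum_{j<k}|H_{jk}| .
$$

For $i\in I$, let $z_i(\beta)\in\mathbb R^{\mathcal A}$ have entries $Z_{ij}(\beta_j)/\sqrt{\operatorname{Var}X_j^\circ(0;\beta_j)}$.

**Lemma 6.** *If $T\ge K^{q_0}$, then with probability at least $0.95$,*

$$
\sup_{\beta\in B^{\mathcal A}}\Big|\frac1{|I|}\sum_{i\in I}Q\big(z_i(\beta),R(\beta)\big)-D\big(R(\beta)\big)\Big|\le C\Lambda^{-1/2}v+1 .
$$

### 4.2 Proof of Theorem 3

**Step 1: The statistical dimension encodes cuts.** Set the decays of the nodes in $E$ to $b$, and write $D(\beta_V)$ for the resulting value of $D$. Let $k_\beta$ be the convolution of $e^{-\beta t}$ and $e^{-bt}$ on $\mathbb R_+$. For a vertex $j$,

$$
X_j^\circ(0;\beta)-\bar x_j(\beta)=\int_{-\infty}^0e^{\beta u}\tilde N_j^\circ(du)+a\sum_{e\ni j}\int_{-\infty}^0k_\beta(-u)\tilde N_e^\circ(du).
$$

Put $\bar\lambda=1+3a/b$. For an edge $e=\{j,k\}$, the martingale isometry gives

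$$
\operatorname{Var}X_j^\circ(\beta)=\frac{\bar\lambda}{2\beta}+3a^2\|k_\beta\|_{L^2}^2,\qquad
\operatorname{Var}X_e^\circ(b)=\frac1{2b},\qquad
\operatorname{Cov}\big(X_j^\circ(\beta),X_e^\circ(b)\big)=\frac a{2b(\beta+b)},
$$

$$
\operatorname{Cov}\big(X_j^\circ(\beta),X_k^\circ(\beta')\big)=\frac{a^2}{2b(\beta+\beta')}\Big(\frac1{b+\beta}+\frac1{b+\beta'}\Big).
$$

All other covariances between distinct nodes vanish. Hence $R_{je}=af_a(\beta_j)$ and $R_{jk}=a^2w_a(\beta_j,\beta_k)$, where $f_a$ and $w_a$ are jointly smooth in $a$ and the decays, and

$$
f_a(\beta)=\frac{\sqrt\beta}{\sqrt{b\bar\lambda}\,(\beta+b)}+O(a^2),\qquad
w_0(\beta,\beta')=\frac{\sqrt{\beta\beta'}}{\beta+\beta'}\Big(\frac1{1+\beta}+\frac1{1+\beta'}\Big).
$$

Round each $\beta_j$ to $s_j=1/4$ if $\beta_j<1$, and to $s_j=4$ otherwise. The function $f_0(\beta)=\sqrt\beta/(1+\beta)$ strictly increases on $[1/4,1]$ and strictly decreases on $[1,4]$, with nonzero derivative at $1/4$ and $4$. So for small $a$,

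$$
f_a(\beta_j)-f_a(s_j)\ge c|\beta_j-s_j| .
$$

Lemma 5, with $r=O(a)$, now gives

$$
D(s)-D(\beta_V)\ge(ca-Ca^2)\sum_j|\beta_j-s_j|\ge0 .\tag{6}
$$

Next consider configurations $s\in\{1/4,4\}^V$. Direct calculation gives

$$
f_a(4)-f_a(\tfrac14)=\tfrac3{10}a+O(a^2),\qquad w_0(\tfrac14,\tfrac14)=\tfrac45,\quad w_0(4,4)=\tfrac15,\quad w_0(\tfrac14,4)=\tfrac4{17}.
$$

Up to $O(a^3)$, the sum $R_{je}+R_{ke}+R_{jk}-2af_a(1/4)$ therefore equals $\frac45a^2$ when $s_j=s_k$, and $\frac{91}{170}a^2$ when $s_j\ne s_k$. The difference is $\frac9{34}a^2$.

Between two such configurations every entry of $R$ changes by $O(a^2)$. Let $s^\star$ represent a maximum cut. Lemma 5 gives

$$
D(s^\star)-D(s)=\frac{9a^2}{34\pi}\big(\operatorname{cut}(s^\star)-\operatorname{cut}(s)\big)+O(a^3v).\tag{7}
$$

**Step 2: A near-maximizer of $L_T$ nearly maximizes $D$.** With probability at least $0.9$, we have the event of Lemma 3 with $p=0.01$, the event of Lemma 6, and the Markov bound

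$$
\sum_{i\in\mathcal A}\ \sum_{j\in\mathcal A\cup\{0\}}\xi_{ij}^2\le Cv^2.\tag{8}
$$

Work on these events, and let $L_T(\theta)\ge L_T^{\max}-c_0K^2$ with $c_0\le1$. By (3) and Lemma 4(a), as $v\to\infty$,

$$
L_T(\theta)-L_T(\theta^\star)=\sum_i\Phi_i(\Delta_i)+o(1).
$$

On each true edge, the zeroth and first moments in (3) show that the decay of $\theta$ is within $CK/(a\sqrt T)$ of $b$. By Lemma 5, replacing these decays by $b$ changes $D$ by $o(1)$.

We use $\sigma_{i0}$ in place of $\mu_i$ as a free coordinate. For $j\in I$, the variable $X_j^\circ$ is independent of every $\lambda_i^\circ$ and of every $X_k^\circ$ with $k\ne j$. So $\Gamma_i$ has no cross terms that involve $j$. Consequently $\sum_i\Phi_i$ is the sum of three parts.

1. The terms with source in $I$, together with the terms in $\sigma_{i0}$ for $i\in I$. These involve no parameter of a source in $\mathcal A$.
2. The terms with target $i\in I$ and sources in $\mathcal A$. Their maximum over the weights is $\frac12\sum_{i\in I}Q(z_i(\beta),R(\beta))$.
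3. The terms with target in $\mathcal A$ and index $j\in\mathcal A\cup\{0\}$. By Lemmas 1(a) and 2 and by (8), they total at most $Cv^2$. They vanish at the true values.

Define $\theta'$ as follows. Keep the coordinates in part 1. Give the sources in $V$ the decays $s^\star$, and those in $E$ the decay $b$. Use the optimal weights in part 2 and the true values in part 3.

The optimal weights in row $i$ have squared norm at most $C\Xi_i^2/T$. So $\theta'$ obeys a bound of the form (3), its baselines are positive, and the same expansion applies to it.

Since $L_T(\theta')-L_T(\theta)\le c_0K^2$, Lemma 6 gives

$$
\frac{|I|}2\big(D(s^\star)-D(\beta_V)\big)\le c_0K^2+Cv^2+C|I|\big(\Lambda^{-1/2}v+1\big).
$$

Divide by $|I|=\Lambda v$, use $K\le4\Lambda v$, and apply (6) and (7). The rounding $s$ of the decays of $\theta$ satisfies

$$
\operatorname{cut}(s^\star)-\operatorname{cut}(s)\le Cav+\frac C{a^2}\Big((\Lambda^{-1/2}+c_0\Lambda)v+1\Big).
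$$

Choose $a$ small, then $\Lambda$ large, then $c_0$ small. The right side is at most $\eta_0v$ for large $v$.

**Step 3: The reduction.** The process consists of Poisson immigrants and one generation of children with exponential delays. Any polynomial number of digits of a sample on $[0,K^q]$ can thus be generated in polynomial time, with total variation error at most $0.01$.

Run the assumed algorithm on this sample and round its decays. With probability at least $1/3$, this gives a cut within $\eta_0v$ of the maximum. Proposition 3 completes the proof. ∎

**Remark 1 (Regularized MLEs).** Let $\mathrm{pen}(\theta)=C_0\|\theta\|_2^2$ with $C_0$ fixed, the penalty used in the experiments of Guo et al. (2018). By (3), $\mathrm{pen}(\hat\theta)=O(K^2)$. Since $U$ also bounds $L_T-\mathrm{pen}$, Theorem 1 holds for the regularized objective.

With source-specific decays, (3) gives $\mathrm{pen}=O(K)$ at every near-maximizer of $L_T$. The two maxima then differ by $O(K)$, so Theorem 3 holds for the regularized objective with $c_0$ halved.

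### 4.3 Proof of Theorem 4

**Step 1: The data.** Take a cubic graph $(V,E)$, with one event type for each vertex and an extra type $0$. Fix a small rational $\eta\le1/8$, an integer $J\ge1/\eta$, the lag $u=\lceil3J/\eta\rceil$, and a much larger integer $S$.

The data consist of $r=\lceil K^q\rceil$ identical rounds, each made of blocks of length $S$.

- Each vertex $j$ has $J$ *short* blocks, with events of types $j$ and $0$ at local times $0$ and $\eta$.
- Each edge $\{j,k\}$ has one *long* block, with events of types $j$, $k$ and $0$ at local times $0$, $\eta$ and $u$.

Thus $T=rS(J+3/2)v$. The $\ell_i$ have disjoint parameters, so a point within $c_1T$ of $L_T^{\max}$ is also within $c_1T$ of the maximum of $\ell_0$. Write the kernel from $j$ to $0$ as $\omega_j\beta_je^{-\beta_jt}$, and put

$$
H(\beta)=J\sum_{j\in V}\log\beta_j-u\sum_{\{j,k\}\in E}\min(\beta_j,\beta_k).
$$

**Step 2: The profile likelihood.** We claim that the supremum of $\ell_0$ over all parameters other than $(\beta_j)_{j\in V}$ is

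$$
r\big(H(\beta)-Jv+O(\eta Jv)\big),\tag{9}
$$

with an absolute implied constant. The lower bound follows by taking $\mu_0=\omega_0=0$ and $\omega_j=1$ for $j\in V$.

For the upper bound, attach a number $y_t$ to each event $t$ of type $0$. In a short block of $j$, let $y_t=(1+\eta)\beta_j$. In a long block, let $y_t=8e^{-u\min(\beta_j,\beta_k)}$. Since $\log\lambda\le\log y+\lambda/y-1$,

$$
\ell_0\le\sum_t(\log y_t-1)+\Big[\sum_t\frac{\lambda_0(t)}{y_t}-\int_0^T\lambda_0\,dt\Big].
$$

The first sum has the form (9). The bracket is linear in $\mu_0$ and the $\omega_j$, and we check that its coefficients are nonpositive.

The $y_t$ are bounded below independently of $S$, so the coefficient of $\mu_0$ is negative for large $S$. Each event contributes to the coefficient of its own $\omega_j$ at most $1/(1+\eta)$ through its own block. Its contribution through later blocks tends to zero as $S\to\infty$, uniformly in the graph. Its contribution to the integral is at least $1-e^{-(S-u)/4}$. For large $S$ the bracket is therefore nonpositive, which proves (9).

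**Step 3: Extracting a cover.** Given $\beta$, take the vertices with $\beta_j\le1/4+\eta$, and add one endpoint of each edge they leave uncovered. Call the resulting cover $W$. Let $H_0$ be the value of $H$ when all decays equal $1/4$. Each uncovered edge lowers $H$ by at least $u\eta\ge J\log16$, so

$$
H(\beta)-H_0\le4\eta Jv+J(v-|W|)\log16 .
$$

Let $W^\star$ be a minimum cover. Decays equal to $1/4$ on $W^\star$ and to $4$ elsewhere give $H-H_0=J(v-|W^\star|)\log16$.

By (9), a point within $c_1T$ of the maximum yields $|W|\le|W^\star|+C(\eta+c_1S)v$. Choose $\eta$ small, then $J$, $u$ and $S$, then $c_1$, and apply Proposition 3. ∎

**Remark 2.** The exponent $q$ in Theorems 1 and 2 has not been optimized. Theorem 3 concerns source-specific decays. We do not know whether accuracy $cK^2$ is also hard on data from the edge-specific model.

## Appendix A. Additional proofs for Section 3

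### A.1 Proof of Lemma 1

(a) Let $b_1,\dots,b_M\in B$ include the support of the subtracted measure, and put $\pi(\beta)=\prod_m(\beta-b_m)$. Let $H$ be the Hermite interpolant of $F$ at these nodes, each taken twice. It has degree less than $2M$.

By Newton's formula, the coefficients of $H$ are at most $C\|F\|_{C^{2M}}$, and $|F-H|\le C\|F\|_{C^{2M}}\pi^2$. Both $F-H$ and $\pi^2$ vanish on the support of the subtracted measure. Therefore

$$
\Big|\int F\,d\sigma\Big|\le\Big|\int H\,d\sigma\Big|+C\|F\|_{C^{2M}}\int\pi^2d\sigma\le C\|F\|_{C^{2M}}\|\sigma\| .
$$

(b) The upper bound is (a) with $F=\phi(t;\cdot)$. For the lower bound, fix $h>0$ and a nondegenerate interval of values $y$ such that $t_k=\tau^{-1}(y+kh)\in[1/2,1]$ for $0\le k\le2M$. With $x=e^{-\beta h}$,

$$
g_\sigma(t_k)/\phi_0(t_k)=\int x^k\,e^{-\beta y}\sigma(d\beta).
$$

The image of $e^{-\beta y}\sigma$ under $\beta\mapsto x$ is admissible on a compact subinterval of $(0,\infty)$. Apply (a) there to the smooth functions $\beta(x)^le^{y\beta(x)}$, $0\le l\le2M$. This gives $\|\sigma\|^2\le C\sum_kg_\sigma(t_k)^2$. Integrating over $y$ finishes the proof. ∎

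### A.2 Moments and coupling

By the column-sum condition, the size $|\mathcal C|$ of a cluster is dominated by the total progeny of a Poisson$(\rho)$ branching process. So all its moments are bounded uniformly in $K$. In particular, $\lambda_i^\circ(0)$ and $S_j^\circ(0)$ have finite moments of all orders.

We have $g_{ij}^\star\le\nu_{ij}^\star(B)G$ and $\sum_j\nu_{ij}^\star(B)\le C$. Put $m_r=\max_i\|\lambda_i^\circ(0)\|_{L^r}$, so that $m_1\le\overline\mu/(1-\rho)$. Split $dN_j^\circ=\lambda_j^\circ dt+d\tilde N_j^\circ$ in the definition of $\lambda_i^\circ$. Proposition 2 gives

$$
m_r\le\overline\mu+\rho m_r+C_r\big(m_{r/2}^{1/2}+m_1^{1/r}\big),\qquad r\ge2 .
$$

Induction over $r=2,4,8,\dots$, followed by the same splitting for $S_j^\circ$, yields

$$
\|\lambda_i^\circ(0)\|_{L^r}+\|S_j^\circ(0)\|_{L^r}\le C_r\quad\text{for all }r.\tag{10}
$$

These bounds also hold for $\lambda_i^\star(t)\le\lambda_i^\circ(t)$ and $S_j(t)\le S_j^\circ(t)$.

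The difference $S_j^\circ(t)-S_j(t)$ comes from immigrants before time $0$. Its mean is the integral over $(t,\infty)$ of $\sum_{l\ge0}G*((g^\star)^{*l}\mu^\star)_j$. By the row-sum condition and the subadditivity of $u\mapsto u^\gamma$, the $l$th term has $\gamma$th moment at most $C(l+1)\rho^{l-1}$. The mean is therefore at most $C(1+t)^{-\gamma}$. Interpolating between $L^1$ and $L^8$ gives

$$
\|S_j^\circ(t)-S_j(t)\|_{L^4}+\|\lambda_i^\circ(t)-\lambda_i^\star(t)\|_{L^4}\le C(1+t)^{-\gamma/7}.\tag{11}
$$

### A.3 Proof of Lemma 2

Let $\psi=(\psi_k)$ solve $\psi_k=g_{\sigma_k}+\sum_j\psi_j*g_{jk}^\star$. By Assumption 2, Young's inequality and the Schur test, the convolution operator here has norm at most $\rho$ on $L^1$, $L^2$ and $L^\infty$ of $\mathbb R_+\times\{1,\dots,K\}$. Lemma 1(b) then gives

$$
\|\psi\|_2^2\asymp\sum_{j\ge1}\|\sigma_j\|^2,\qquad\|\psi\|_\infty\le C\|\Delta\| .
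$$

Substituting the definition of $\tilde N_k^\circ$ shows that

$$
Y:=Y_\Delta^\circ(0)=\sigma_0+\sum_k\int_{-\infty}^0\psi_k(-u)\,\tilde N_k^\circ(du).
$$

The martingale isometry gives $\mathbb EY^2\asymp\|\Delta\|^2$. Proposition 2 and (10) give $\mathbb EY^4\le C\|\Delta\|^4$.

The upper bound on $\Gamma_i$ follows from $\lambda_i^\circ\ge\underline\mu$. For the lower bound, two applications of Cauchy–Schwarz give

$$
\mathbb E\frac{Y^2}{\lambda_i^\circ}\ge\frac{(\mathbb EY^2)^2}{\big(\mathbb EY^4\,\mathbb E(\lambda_i^\circ)^2\big)^{1/2}}\ge c\|\Delta\|^2 .\qquad∎
$$

### A.4 Proof of Lemma 3

By Proposition 2 and (10), the first $2M+1$ derivatives of $Z_{ij}$ have bounded fourth moments at each $\beta$. The one-dimensional Sobolev inequality gives $\mathbb E\xi_{ij}^4\le C$. Part (a) follows from Markov's inequality.

For (b), use $\mathbb E\sum_{i,j}\int_0^TS_j^{100}\,dN_i\le CK^2T$ and Markov's inequality.

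For (c), let $\Psi$ be a derivative of $\Psi_{ijk}$ of order at most $2M+1$ in each variable, at fixed $(\beta,\beta')$. There are three errors to bound.

*The martingale error.* The two averages in (c) differ by $T^{-1}\int(\Psi/\lambda_i^\star)d\tilde N_i$, whose second moment is at most $C/T$.

*The initial condition.* By (10), (11) and Hölder's inequality, $T^{-1}\int_0^T(\Psi-\Psi^\circ)dt$ has $L^2$ norm at most $CT^{-\gamma/7}$.

*The stationary average.* Apply Proposition 1 to $F=\int_0^T\Psi^\circ dt$, as a functional of the Poisson process of clusters. For a cluster $\mathcal C$, put $W(t)=\sum_{u\in\mathcal C,\,u<t}G(t-u)$. Then $\sup W+\int W\le C|\mathcal C|$. Adding $\mathcal C$ changes $\Psi^\circ(t)$ by at most

$$
C|\mathcal C|\,W(t)\big(1+S_j^\circ(t)+S_k^\circ(t)\big)^2,
$$

with $S_0^\circ=0$. By Minkowski's inequality and (10), $\mathbb E(D_{\mathcal C}F)^2\le C|\mathcal C|^3\int_0^TW\,dt$, where the expectation is over the other clusters. Integrating over the time, type and shape of $\mathcal C$ gives $\operatorname{Var}F\le CKT$.

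The total mean squared error is thus at most $CKT^{-2\gamma/7}$. The Sobolev inequality in each of $\beta$ and $\beta'$ gives the same bound for the supremum of the derivatives of order at most $2M$. By a union bound, (c) fails with probability at most $CK^4T^{-\gamma/28}$. This is less than $p/3$ for large $q$. ∎

### A.5 Proof of Lemma 4

With $x(t)=Y_{\Delta_i}(t)/\lambda_i^\star(t)$,

$$
\ell_i-\ell_i(\theta^\star)=\sqrt T\,Z_i(\Delta_i)-\int_0^T\big(x-\log(1+x)\big)\,dN_i .
$$

Suppose that $\|\Delta_i\|\le T^{-2/5}$. Lemmas 1(a) and 3(b) give $|x|\le C\sqrt K\,T^{-2/5+1/50}\le T^{-1/4}$ at every event. Part (a) follows from (2), Lemma 2, and the bound $|x-\log(1+x)-x^2/2|\le|x|^3$.

In the same region, (a), (2) and Lemma 2 give

$$
\ell_i-\ell_i(\theta^\star)\le C\sqrt T\,\Xi_i\|\Delta_i\|-2cT\|\Delta_i\|^2\le C'\Xi_i^2-cT\|\Delta_i\|^2 .
$$

The right side is negative when $\|\Delta_i\|=T^{-2/5}$, by Lemma 3(a).

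If $\|\Delta_i\|>T^{-2/5}$, join the point to $\theta^\star$ by a segment of relaxed points. The direction scales linearly along this segment. By concavity, the value of $\ell_i$ at the original point is at most its value where the segment has $\|\Delta_i\|=T^{-2/5}$. This proves (b). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 5

Write $R_t=R_0+tH=\mathrm{Id}+A_t$ and $O_t=R_t^{1/2}$. The maximizer $x$ in $Q(O_t\zeta,R_t)$ satisfies $x=(O_t\zeta-A_tx)_+$.

By the binomial series, $O_t-\mathrm{Id}$ has absolute row sums at most $Cr$. Taking $L^2$ norms in the fixed-point equation, coordinate by coordinate, gives

$$
\max_j\|x_j\|_{L^2}\le C,\qquad\max_j\|x_j-(\zeta_j)_+\|_{L^2}\le Cr .
$$

Let $|\cdot|_1$ be the sum of the absolute entries of a matrix. Since $|A_t^lHA_t^{l'}|_1\le r^{l+l'}|H|_1$, the binomial series also gives $|\dot O_t-H/2|_1\le Cr|H|_1$.

By the envelope theorem, and since $H$ has zero diagonal,

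$$
\frac d{dt}D(R_t)=\mathbb E\big[2x^\top\dot O_t\zeta-x^\top Hx\big]
=\sum_{j\ne k}H_{jk}\,\mathbb E\big[(\zeta_j)_+\zeta_k-(\zeta_j)_+(\zeta_k)_+\big]+O(r|H|_1).
$$

Each expectation on the right equals $-1/(2\pi)$. Integrate over $t\in[0,1]$. ∎

### B.2 Proof of Lemma 6

Condition on the paths of the nodes in $\mathcal A$. The processes $N_i$, $i\in I$, remain independent Poisson processes of rate one. Moreover,

$$
z_i(\beta)=T^{-1/2}\int_0^Ty(t;\beta)\,\tilde N_i(dt),
$$

where the vector $y$ of standardized features is now fixed. For small $a$, the eigenvalues of $R(\beta)$ lie in $[3/4,5/4]$. So $Q(\cdot,R)$ is convex with a $4$-Lipschitz gradient.

**Averaging over $i$.** Put $F_i=\sum_{j\in\mathcal A}\xi_{ij}^2$, so that $\mathbb EF_i^2\le Cv^2$. The function $\beta\mapsto Q(z_i(\beta),R(\beta))$ is bounded by $CF_i$ and is $CF_i$-Lipschitz in the sup norm.

A sup-norm net of $B^{\mathcal A}$ therefore gives at most $(C/\epsilon)^{|\mathcal A|}$ brackets of relative $L^2$ size $\epsilon$. Apply the bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) conditionally, and then take expectations. The supremum distance between the average over $i$ and its conditional mean has expectation at most

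$$
Cv\sqrt{|\mathcal A|/|I|}\le C\Lambda^{-1/2}v .
$$

**The conditional mean.** Fix $\beta$, and put $Q_h(z)=\mathbb E\,Q(z+h\zeta,R)$ with $h=T^{-1/6}$. Then $|Q_h-Q|\le Ch^2v$. By Gaussian integration by parts, the third derivative of $Q_h$ has operator norm at most $C/h$.

Let $\varphi(t,z)$ be the mean of $Q_h(z+\zeta_t)$, where $\zeta_t$ is centered Gaussian with covariance $T^{-1}\int_t^Tyy^\top$. Apply Dynkin's formula to $\varphi(t,T^{-1/2}\int_0^ty\,d\tilde N_i)$. The terms of first and second order cancel. Hence the conditional mean of $Q_h(z_i)$ differs from $\varphi(0,0)$ by at most $Ch^{-1}T^{-3/2}\int_0^T\|y\|^3dt$.

Put $\hat R=T^{-1}\int_0^Tyy^\top dt$. Since the Hessian of $Q_h$ is bounded, changing the Gaussian covariance from $\hat R$ to $R$ costs at most a constant times the nuclear norm $\|\hat R-R\|_*$. Altogether, the conditional mean of $Q(z_i,R)$ differs from $D(R)$ by at most

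$$
CvT^{-1/3}+CT^{-4/3}\int_0^T\sup_\beta\|y\|^3dt+C\sup_\beta\|\hat R-R\|_* .
$$

By (10), the middle term has expectation at most $Cv^{3/2}T^{-1/3}$. By Lemma 3(c), the last term is at most $Cv^2T^{-\gamma/8}$ with probability at least $0.99$. For large $q_0$ the sum is at most $1$ with probability at least $0.98$. Markov's inequality for the first part completes the proof. ∎
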